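# Exact Synthesis of Energy Functions by Two-Terminal Resistors: A Variational Superposition Theorem With a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—The energy of the linear programming circuit is a sum of functions of one variable, each applied to a linear form in the node voltages. This paper asks which other objectives the same architecture can implement exactly when hidden nodes are added and nonmonotone resistors are allowed. Let $q\ge2$ and let $m\ge1$ be an integer. If $s>qm$, every $C^s$ function on the $q$-dimensional cube is the minimum, over the hidden voltages, of such a sum with $C^m$ terms. The size and wiring of the network depend only on $q,s,m$. If $s<qm$, a generic $C^s$ function has no such representation of any size. The bound in Vitushkin's theorem on superpositions is therefore the true threshold for energy functions, with only the case $s=qm$ left undecided. For $s>qm$, the construction also gives networks whose ground states solve nonsmooth penalized programs with $C^s$ data on the cube. If all operating points are counted, and no robustness is required, every compact port relation, including a Clarke gradient over a closed ball, is realized with $C^m$ terms for each finite $m$. With $C^\infty$ terms, both kinds of synthesis fail for some analytic, strongly convex objectives. All results are static.**

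***Index Terms*—Exact penalty, Hilbert's thirteenth problem, neural networks, nonlinear network synthesis, reciprocity, separable programming.**

## Notation

| Symbol | Meaning |
|---|---|
| $Q$ | The cube $[0,1]^q$. |
| $\langle x,y\rangle$, $\Vert x\Vert$ | Euclidean scalar product and norm. |
| $\mathbf 1$ | The vector with all entries equal to 1. |
| $\mathrm{dist}(u,Z)$ | Distance from the point $u$ to the set $Z$. |
| $\partial W$ | Clarke's generalized gradient of $W$. |
| $A$ | A positive constant, independent of the running variables, which may change from line to line. |

## I. Introduction

Forti, Nistri, and Quincampoix [1] extended the programming circuit of Kennedy and Chua [2] to nonsmooth problems. To minimize $\phi$ subject to $f_j\ge0$, their circuit (G-NPC) follows the inclusion $\dot x\in-\partial W^\sigma(x)$, where

$$W^\sigma(x)=\phi(x)+\sigma\sum_{j=1}^p\max\{0,-f_j(x)\}.\tag{1}$$

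The analysis assumes a resistive multiport that delivers the current $\partial W^\sigma(x)$. For linear programs it is easy to build. Each term of (1) is then a function of one linear form, so two-terminal elements and linear couplings suffice. For general objectives, [1, Sec. II-B] defers to the theory of nonlinear network synthesis. This leaves a basic question: which objectives can be implemented exactly by finitely many two-terminal elements?

The question belongs to the synthesis program of Chua and Lam [3]. The closest result known to us is that of Chua and Curtin [4], who realize continuous piecewise-linear reciprocal multiports with two-terminal piecewise-linear resistors and transformers. Polynomial objectives are also realizable, being sums of functions of linear forms. For general functions there are approximation theorems, such as that of Scellier and Mishra [5] for resistive networks with amplifiers, and that of Maiorov and Pinkus [6] for feedforward networks of fixed size.

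Kolmogorov's theorem [7] gives an exact formula for every continuous function on $Q$ in terms of addition and functions of one variable. It does not answer our question, for two reasons. First, its nested functions are implemented by one-way signal flow, whereas a two-terminal element reacts on whatever drives it. Second, these functions are highly irregular even when the target is smooth, which is the well-known objection of Girosi and Poggio [8]. Some loss of smoothness is unavoidable. By Vitushkin's theorem, if $s<qm$ there are $C^s$ functions of $q$ variables that cannot be built from addition and $C^m$ functions of one variable [9], [10]. We know of no converse for ordinary superpositions, even for analytic targets and $m=1$.

Our main result is that the converse holds for energy functions. If $q\ge2$, $m\ge1$ is an integer, and $s>qm$, then every $\phi\in C^s(Q)$ can be written as

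$$\phi(x)=\min_{\xi\in\mathbb R^h}\ \sum_{r=1}^N G_r\big(\langle a_r,x\rangle+\langle b_r,\xi\rangle\big),\qquad x\in Q,\tag{2}$$

with $G_r\in C^m(\mathbb R)$ and with $N,h,a_r,b_r$ independent of $\phi$. If $s<qm$, a generic $\phi$ has no such representation (Theorem 3). The positive statement follows from a corresponding result for the nonsmooth energy (1) with $C^s$ data (Theorem 2).

We also treat synthesis in its classical sense, where all operating points count. Every compact relation is realizable with terms of any prescribed finite smoothness, although not robustly (Theorem 1). Infinitely smooth terms cannot realize all analytic gradients when $q\ge2$ (Theorem 4).

These are existence and impossibility theorems for ideal elements. The resistors we construct are nonmonotone and have structure at all scales. The hidden voltages depend discontinuously on $x$, and we do not claim that a transient finds the minimum in (2).

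Several ingredients are borrowed. Flat functions on Cantor sets go back to Whitney's example [11], and related constructions are due to Kaufman [12] and Grinberg [13]. Storing Taylor coefficients as digits is familiar from entropy estimates [10] and deep network approximation [14]. The counting argument in Section IV follows Hilbert and Ostrowski [9], [15]. The new steps are an exact multiplier made of three two-terminal elements, and a way of verifying a function value to infinite precision with finitely many penalties of almost optimal smoothness.

### A. Preliminaries

*1) Smoothness Classes:* For real $s>0$, $C^s(Q)$ is the Banach space of functions with continuous derivatives up to order $\lfloor s\rfloor$. If $s$ is not an integer, the highest derivatives are required to be Hölder with exponent $s-\lfloor s\rfloor$. The norm $\Vert\cdot\Vert_s$ is the largest of the corresponding suprema and Hölder constants. Such functions have compactly supported $C^s$ extensions to $\mathbb R^q$. Their Taylor polynomials of degree $\lceil s\rceil-1$ at a point $c$ have error $O(\Vert x-c\Vert^s)$.

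We use two entropy estimates in the uniform norm [10].

- A bounded set of $C^m$ functions on a compact interval is covered by $\exp(O(\epsilon^{-1/m}))$ balls of radius $\epsilon$.
- A ball of $C^s(Q)$, restricted to a fixed subcube, needs at least $\exp(c\,\epsilon^{-q/s})$ such balls, for some $c>0$ and all small $\epsilon$.

*2) Extension:* The following is Whitney's extension theorem [16, Ch. VI, Th. 4] for the jet $(v,v_1,0,\dots,0)$.

*Property 1:* Let $m\ge1$ be an integer, $m<\mu<m+1$, and $Z\subset\mathbb R$ compact. Suppose that $v,v_1:Z\to\mathbb R$ satisfy $|v_1(u)-v_1(u')|\le A|u-u'|^{\mu-1}$ and

$$|v(u)-v(u')-v_1(u')(u-u')|\le A|u-u'|^\mu\tag{3}$$

for all $u,u'\in Z$. Then $v$ has an extension in $C^m(\mathbb R)$ for which (3) holds, with another constant, for all $u\in\mathbb R$ and $u'\in Z$. ■

*3) Two Cantor Sets:* Define

$$\mathcal C=\Big\{\sum_{n\ge1}8\omega_n16^{-n}:\omega_n\in\{0,1\}\Big\},\qquad \mathcal D=\Big\{\sum_{n\ge1}\theta_n16^{-n}:\theta_n\in\{0,1,2,3\}\Big\}.$$

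We call $\omega_n=\omega_n(t)$ the *bits* of $t\in\mathcal C$. Inspection of hexadecimal digits gives

$$\mathcal D+4\mathcal D=[0,1]=\mathcal C+\tfrac12\mathcal C+\tfrac14\mathcal C+\tfrac18\mathcal C.\tag{4}$$

For $t\in\mathcal C$ and $d\in\mathcal D$, the number $u=t+d$ has digits $8\omega_n+\theta_n\le11$. Each digit determines both $\omega_n$ and $\theta_n$. If two such sums $u=t+d$ and $u'=t'+d'$ first differ at position $n$, then

$$|u-u'|\ge\tfrac4{15}16^{-n},\qquad |t-t'|\le32|u-u'|.\tag{5}$$

In particular, $t+d$ determines $t$ and $d$.

Given a positive integer $k$, put

$$\rho(t)=\sum_{n\ge1}\omega_n(t)16^{-k(n-1)},\qquad t\in\mathcal C.$$

By (5), $|\rho(t)-\rho(t')|\le A|t-t'|^k$ on $\mathcal C$. We say that $t_1,\dots,t_{4k}\in\mathcal C$ *code* the number

$$z=\sum_{l=1}^{4k}2^{-l}\rho(t_l).\tag{6}$$

The bit $\omega_n(t_l)$ is the binary digit of $z$ in position $4k(n-1)+l$. Thus the numbers that have a code are exactly those in $[0,1]$.

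## II. Networks of Two-Terminal Resistors

Section II-A defines the networks and the two meanings of exact synthesis. Section II-B introduces the blocks used in all constructions.

### A. Circuit Model

Let $x\in\mathbb R^q$ be the port voltages and $\xi\in\mathbb R^h$ the hidden node voltages. Ideal transformers apply the voltage $\langle a_r,x\rangle+\langle b_r,\xi\rangle$ to the $r$th resistor. The current of that resistor at voltage $u$ is $G_r'(u)$. The energy, or co-content [17], of the network is

$$E(x,\xi)=\sum_{r=1}^NG_r\big(\langle a_r,x\rangle+\langle b_r,\xi\rangle\big).\tag{7}$$

*Definition 1:* A *network of class $C^m$*, $1\le m\le\infty$, is a function (7) with all $G_r\in C^m(\mathbb R)$. Its *wiring* is the list of pairs $(a_r,b_r)$. It is *coercive* if $E(x,\xi)\to+\infty$ as $\Vert\xi\Vert\to\infty$, uniformly for $x\in Q$. ■

The resistor characteristics of such a network are of class $C^{m-1}$. Kirchhoff's current law at the hidden nodes reads $\nabla_\xi E=0$, and the port current is $\nabla_xE$.

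*Definition 2:* An *operating point* is a pair $(x,\xi)$ with $\nabla_\xi E(x,\xi)=0$. The *characteristic* of the network is

$$\mathcal R(E)=\{(x,\nabla_xE(x,\xi)):\nabla_\xi E(x,\xi)=0\}.$$

A *ground state* at $x$ is a global minimizer of $E(x,\cdot)$. ■

We may prescribe either the whole characteristic or the energy of the ground states, as in (2).

### B. Building Blocks

Fix an integer $m\ge1$, a number $\mu\in(m,m+1)$, and an integer $k>\mu$. The first block multiplies an analog voltage $x$ by a coded number $\rho(t)$, while drawing no current from the node $t$.

*Property 2 (Multiplier):* The function $\rho$ has a $C^m$ extension to $\mathbb R$ satisfying

$$|\rho(t)-\rho(\bar t)|\le A|t-\bar t|^\mu,\qquad t\in\mathbb R,\ \bar t\in\mathcal C.\tag{8}$$

Moreover, there is $S\in C^m(\mathbb R)$ such that

$$M(x,t,d)=S(t+d)+4S\Big(t+\frac{x-d}4\Big)-5S(t)$$

satisfies

$$|M(x,t,d)-x\rho(\bar t)|\le A\delta^\mu\tag{9}$$

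whenever $\bar t\in\mathcal C$, $|t-\bar t|\le\delta$, and both $d$ and $(x-d)/4$ are within $\delta$ of $\mathcal D$. In particular, if $t\in\mathcal C$ and $d,(x-d)/4\in\mathcal D$, then

$$M(x,t,d)=x\rho(t),\qquad \nabla M(x,t,d)=(\rho(t),0,0).\tag{10}$$

*Proof:* Property 1, with $v=\rho$ and $v_1=0$, gives (8). Let $S_0$ be a primitive of the extension. On $\mathcal C+\mathcal D$ define

$$v(t+d)=S_0(t)+\rho(t)d,\qquad v_1(t+d)=\rho(t).$$

For $u=t+d$ and $u'=t'+d'$, the expression inside the absolute value on the left of (3) equals

$$\big[S_0(t)-S_0(t')-\rho(t')(t-t')\big]+\big(\rho(t)-\rho(t')\big)d.$$

By (8) and (5), this is $O(|u-u'|^\mu)$, and so is $v_1(u)-v_1(u')$. Let $S$ be the extension of $v$ given by Property 1. Since $0\in\mathcal D$, we have $S=S_0$ on $\mathcal C$. Hence (3) becomes

$$|S(u)-S(\bar t)-\rho(\bar t)(u-\bar t)|\le A|u-\bar t-\bar d|^\mu$$

for all $u\in\mathbb R$, $\bar t\in\mathcal C$, and $\bar d\in\mathcal D$.

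Apply this estimate to the three terms of $M$, with $d'=(x-d)/4$. The contributions of $S(\bar t)+\rho(\bar t)(t-\bar t)$ cancel, because $1+4-5=0$. What remains is $\rho(\bar t)(d+4d')=x\rho(\bar t)$, with error $O(\delta^\mu)$. This proves (9). Since $\mu>1$, (10) follows. ■

The other blocks impose conditions on voltages. A *test* is a condition $L\in Z$, where $L$ is a linear form in the voltages and $Z\subset\mathbb R$ is nonempty and compact. The *defect* of a finite system of tests is the largest of the numbers $\mathrm{dist}(L,Z)$. A test can be implemented in two ways.

*1) Hard Implementation:* Choose $\Gamma_Z\in C^\infty(\mathbb R)$ whose derivative is nonnegative and vanishes exactly on $Z$. Introduce a new hidden node $v$, used nowhere else, and the energy

$$\Gamma_Z(L+v)+v^3/3.\tag{11}$$

The current law at this node is $\Gamma_Z'(L+v)+v^2=0$. It holds if and only if $v=0$ and $L\in Z$. In that case the whole gradient of (11) vanishes.

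*2) Penalty Implementation:* Put $P_Z=0$ on $Z$. On each bounded component $(\alpha,\beta)$ of $\mathbb R\setminus Z$, put

$$P_Z(u)=\Big(\frac{(u-\alpha)(\beta-u)}{\beta-\alpha}\Big)^\mu.$$

On the two unbounded components, put $P_Z(u)=\mathrm{dist}(u,Z)^\mu$. Off $Z$, the derivative of order $n\le m$ is $O(\mathrm{dist}(u,Z)^{\mu-n})$, uniformly over the components. Therefore

$$P_Z\in C^m(\mathbb R),\qquad P_Z=P_Z'=0\ \text{ on }Z,\qquad P_Z(u)\ge2^{-\mu}\mathrm{dist}(u,Z)^\mu.\tag{12}$$

## III. Main Results

Section III-A prescribes the whole characteristic. Section III-B constructs networks whose ground states solve nonsmooth programs. Section III-C derives the representation (2) and its smoothness threshold.

### A. Prescribed Characteristic

*Theorem 1:* Let $q,m\ge1$ be integers. For every nonempty compact set $K\subset Q\times Q$ there is a network of class $C^m$, with $O(qm)$ resistors, such that $\mathcal R(E)=K$. The wiring and all resistors but one are independent of $K$. ■

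*Proof:* Take $\mu=m+\frac12$ and $k=m+1$. For each port $i$, introduce hidden nodes $d_i$ and $t_{il}$, $1\le l\le4k+4$. For $t_{il}\in\mathcal C$, put

$$Y_i(t)=\sum_{l=1}^{4k}2^{-l}\rho(t_{il}),\qquad X_i(t)=\sum_{l=1}^42^{1-l}t_{i,4k+l}.$$

By (4) and (6), $(X(t),Y(t))$ ranges over $Q\times Q$.

List the nodes $t_{il}$ as $t_1,\dots,t_V$, where $V=q(4k+4)$. Define continuous maps $e_\nu:\mathcal C\to\mathcal D$ by

$$e_\nu(\tau)=\sum_{n\ge1}\omega_n(\tau)16^{-V(n-1)-\nu},\qquad \nu=1,\dots,V.$$

The map $t\mapsto\sum_\nu e_\nu(t_\nu)$ interleaves all the bits, so it is injective on $\mathcal C^V$. Let $Z_K$ be the image under this map of the compact set $\{t\in\mathcal C^V:(X(t),Y(t))\in K\}$.

Add hidden nodes $u_1,\dots,u_V$ and consider the tests

$$\begin{gathered}t_\nu\in\mathcal C,\qquad u_\nu\in\mathcal D,\qquad t_\nu+u_\nu\in\{\tau+e_\nu(\tau):\tau\in\mathcal C\},\\ d_i\in\mathcal D,\qquad (x_i-d_i)/4\in\mathcal D,\qquad x_i-X_i(t)\in\{0\},\qquad \textstyle\sum_\nu u_\nu\in Z_K.\end{gathered}$$

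By (5), the first line forces $u_\nu=e_\nu(t_\nu)$. Thus every solution has $(x,Y(t))\in K$. Conversely, every point of $K$ arises from a solution, since (4) provides the $d_i$.

Let $E$ be the sum of the hard implementations (11) of these tests and of

$$\sum_{i=1}^q\sum_{l=1}^{4k}2^{-l}M(x_i,t_{il},d_i).\tag{13}$$

At an operating point, the current laws at the nodes $v$ force all tests to hold and all $v$ to vanish. Conversely, at any such point the terms (11) have zero gradient. By (10), the gradient of (13) is then zero in the hidden variables and equals $Y(t)$ in $x$. Hence $\mathcal R(E)=K$.

There are $3V+3q+1$ tests and $4kq$ multipliers. Only $\Gamma_{Z_K}$ depends on $K$. ■

*Remarks:*

1) Replacing $E$ by $4R^2E((x+R\mathbf 1)/(2R),\xi)-R\langle\mathbf 1,x\rangle$ extends the theorem to compact subsets of $[-R,R]^{2q}$. If $W^\sigma$ is locally Lipschitz, the graph of $\partial W^\sigma$ over a closed ball is compact. The resistive characteristic of every G-NPC is therefore realizable on such a ball.

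2) Transformers are unnecessary in Theorem 1. Replace each term $G_r(L_r)$ by $G_r(w_r)+\lambda_r(w_r-L_r)$, with new hidden nodes $w_r,\lambda_r$. The characteristic is unchanged. The resulting quadratic form is a linear combination of squares of node voltages and of their differences, so it is realized by positive and negative linear resistors.

3) The set $K$ need not be reciprocal. It may be a bounded part of the gyrator relation $y=(x_2,-x_1)$. The usual proof of reciprocity differentiates the hidden voltages with respect to $x$, which is impossible here.

4) The realization is not robust. Adding any positive constant to one current $\Gamma_Z'$ removes all operating points. This motivates the study of ground states of coercive networks, which persist under bounded perturbations of the energy.

### B. Nonsmooth Programming Problems

The test $\sum u_\nu\in Z_K$ stores every digit of every variable in a single voltage. A very small defect can then conceal a much larger error in the coded point, and a smooth penalty cannot prevent this. The next lemma, which is the key step, uses the smoothness of the data to obtain far more efficient tests.

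*Lemma 1:* Let $q\ge2$, $p\ge0$, and $1<\mu<s/q$. Suppose that

$$F=F_0+\sum_{j=1}^p\max\{0,F_j\},\qquad \Vert F_j\Vert_s\le1\ \ (0\le j\le p),\qquad 0\le F\le1\ \text{ on }Q.\tag{14}$$

There are an integer $k>\mu$ and a finite system of tests, on variables $t=(t_{il})$ with $0\le i\le q$, $1\le l\le4k$, and on auxiliary variables $u$, with the following properties.

a) The integer $k$ and the linear forms depend only on $q,p,s,\mu$. Every variable has a test involving it alone. For $t_{il}$, this test is $t_{il}\in\mathcal C$.

b) If the rows of $t$ code $(F(z),z)$ for some $z\in Q$, then all tests hold for a suitable $u$.

c) Let $(t,u)$ have defect at most $\delta$, and let $\bar t_{il}$ be a point of $\mathcal C$ nearest to $t_{il}$. Then the point $(z_0,z)\in[0,1]\times Q$ coded by $\bar t$ satisfies $|z_0-F(z)|\le A\delta^\mu$. ■

*Proof:* See Appendix II. ■

In the next theorem, the port voltages set a linear cost and the port currents return the optimal solutions.

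*Theorem 2:* Let $q\ge2$ and $m\ge1$ be integers, and let $s>qm$. Let $W^\sigma$ be given by (1), with $\sigma>0$, $p\ge0$, and $\phi,f_1,\dots,f_p\in C^s(Q)$. There is a coercive network of class $C^m$, whose wiring depends only on $q,p,s,m$, such that

$$\min_\xi E(x,\xi)=\min_{z\in Q}\big[W^\sigma(z)+\langle x,z\rangle\big],\qquad x\in Q.\tag{15}$$

The port currents of the ground states at $x$ are exactly the minimizers $z$ on the right-hand side. ■

*Proof:* Let $\mu$ be the midpoint of the interval $(m,\min\{m+1,s/q\})$. For sufficiently large $\beta>0$, the function $F=\frac12+W^\sigma/\beta$ has the form (14), with $F_0=\frac12+\phi/\beta$ and $F_j=-\sigma f_j/\beta$.

Take the tests of Lemma 1. For $1\le i\le q$, add the tests $d_i\in\mathcal D$ and $(x_i-d_i)/4\in\mathcal D$. With $\xi=(t,u,d)$, define

$$E=\beta\Big(\sum_{l=1}^{4k}2^{-l}\rho(t_{0l})-\frac12\Big)+\sum_{i=1}^q\sum_{l=1}^{4k}2^{-l}M(x_i,t_{il},d_i)+\Lambda\sum_{\text{tests}}P_Z(L).$$

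This is a network of class $C^m$, and its wiring depends only on $q,p,s,m$.

Fix $x\in Q$ and any $\xi$, and let $\delta$ be the defect. Let $\bar t$ and $(z_0,z)$ be as in Lemma 1c). From (6), (8), (9), and (12),

$$E(x,\xi)\ge\beta\big(z_0-\tfrac12\big)+\langle x,z\rangle+(2^{-\mu}\Lambda-A)\delta^\mu.$$

By Lemma 1c), we may replace $z_0$ by $F(z)$ after increasing $A$. The constant does not depend on $x,\xi,\Lambda$. For large $\Lambda$, therefore,

$$E(x,\xi)\ge W^\sigma(z)+\langle x,z\rangle+\delta^\mu.\tag{16}$$

Every hidden variable is tested against a compact set, so (16) implies coercivity.

Conversely, let $z\in Q$ and choose a code $t$ of $(F(z),z)$. By Lemma 1b) and (4), there are $u,d$ for which all tests hold. At this point (10) gives $E=W^\sigma(z)+\langle x,z\rangle$. Together with (16), this proves (15).

It also shows that the ground states are precisely the points of zero defect whose coded $z$ is a minimizer, and that every minimizer occurs. At these points, (10) and (12) give $\nabla_xE=z$. ■

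*Remark:* Suppose that the $f_j$ are concave and that $f_j(\tilde z)\ge c>0$ for all $j$ at some $\tilde z\in Q$. Let $z\in Q$ have total violation $\mathcal B=\sum_j\max\{0,-f_j(z)\}$. Moving the fraction $\mathcal B/(\mathcal B+c)$ of the way from $z$ to $\tilde z$ gives a feasible point. Hence, if $\sigma$ exceeds $\sqrt q/c$ times a Lipschitz constant of $\phi+\langle x,\cdot\rangle$, the currents in Theorem 2 are the exact solutions of the constrained problem on $Q$. This threshold has the same form as the one in [1, Sec. III-B].

### C. Prescribed Energy

The following is the main theorem of the paper.

*Theorem 3:* Let $q\ge2$ and $m\ge1$ be integers, and let $s>0$.

a) If $s>qm$, there is a wiring, depending only on $q,s,m$, with the following property. Every $\phi\in C^s(Q)$ has the representation (2) by a coercive network of class $C^m$ with this wiring. Every ground state at $x\in Q$ has port current $\nabla\phi(x)$.

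b) If $s<qm$, the functions having a representation (2) by some network of class $C^m$, of any size and with any wiring, form a meagre subset of $C^s(Q)$. ■

*Proof:*

a) Extend $\phi$ to $\mathbb R^q$ with compact support. Since $s>2$, we can choose $\lambda$ so that $\psi(x)=\frac\lambda2\Vert x\Vert^2-\phi(x)$ has Hessian at least the identity. Then $\nabla\psi$ is a diffeomorphism of $\mathbb R^q$, and its inverse is locally $C^{s-1}$ by the inverse function theorem. This inverse is the gradient of the convex conjugate $\psi^*$. Thus $\psi^*$ is locally $C^s$.

Choose $R$ with $\nabla\psi(Q)\subset[-R,R]^q$, and put

$$W(z)=\frac1{2R}\psi^*\big(R(\mathbf 1-2z)\big),\qquad z\in Q.$$

We have $-\psi(x)=\min_\eta[\psi^*(\eta)-\langle x,\eta\rangle]$, with the unique minimizer $\eta=\nabla\psi(x)$. Substituting $\eta=R(\mathbf 1-2z)$ gives, for $x\in Q$,

$$\phi(x)=\frac\lambda2\Vert x\Vert^2-R\langle\mathbf 1,x\rangle+2R\min_{z\in Q}\big[W(z)+\langle x,z\rangle\big].$$

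Let $E_0$ be the network of Theorem 2 for $W$, with $p=0$. Then

$$E(x,\xi)=\sum_{i=1}^q\Big(\frac\lambda2x_i^2-Rx_i\Big)+2RE_0(x,\xi)$$

is coercive and satisfies (2). At a ground state, its port current is

$$\lambda x-R(\mathbf 1-2z)=\lambda x-\nabla\psi(x)=\nabla\phi(x).$$

b) Suppose that (2) holds. The sets

$$\Big\{x\in Q:\phi(x)=\min_{\Vert\xi\Vert\le R}E(x,\xi)\Big\},\qquad R=1,2,\dots,$$

are closed, increase with $R$, and cover $Q$. By Baire's theorem, one of them contains a cube $Q'$ with rational vertices. Increase $R$ so that also $\Vert a_r\Vert,\Vert b_r\Vert\le R$. For $x\in Q$ and $\Vert\xi\Vert\le R$, all resistor voltages lie in $[-T,T]$, where $T=R(\sqrt q+R)$. Let the integer $R'$ bound the $C^m$ norms of the $G_r$ on this interval.

Thus every representable $\phi$ belongs to one of countably many classes, indexed by $(N,h,R,R',Q')$. Fix one class. Changing each $G_r$ uniformly by at most $\epsilon$, and each $a_r,b_r$ by at most $\epsilon$, changes $\min_{\Vert\xi\Vert\le R}E$ by $O(\epsilon)$. On $Q'$, the class and its closure are therefore covered by $\exp(O(\epsilon^{-1/m}))$ uniform balls of radius $\epsilon$.

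A ball of $C^s(Q)$ requires $\exp(c\,\epsilon^{-q/s})$ such balls, and $q/s>1/m$. Hence each class is nowhere dense. ■

*Remarks:*

1) The representation is stable under errors in the resistors. Uniform errors of size $\epsilon$ in the $G_r$ change the minimum energy by at most $N\epsilon$. If the errors in the $G_r'$ are also at most $\epsilon$, the ground-state currents converge uniformly to $\nabla\phi$ as $\epsilon\to0$. Indeed, the perturbed ground states minimize $E$ to within $2N\epsilon$. By coercivity they remain bounded, and their limit points are ground states of $E$.

2) In the language of mathematical programming, part a) says that every $\phi\in C^s(Q)$ with $s>qm$ is the value function of a separable program with $C^m$ terms and linear equality constraints. The constraint matrix does not depend on $\phi$.

3) For $2\le s<qm$, strong convexity of $\phi$ does not remove the obstruction, since the functions with positive definite Hessian on $Q$ form an open subset of $C^s(Q)$.

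## IV. Infinitely Smooth Resistors

By Theorem 3, an analytic objective has a representation of every finite smoothness. We now show that $m=\infty$ cannot be reached in general. No nondegeneracy of the operating points is assumed, and the hidden voltages may depend on $x$ in an arbitrary way.

*Theorem 4:* Let $E$ be a network of class $C^\infty$, and let $U\subset\mathbb R^q$ be nonempty, open, and connected. Suppose that the graph of a $C^\infty$ map $Y:U\to\mathbb R^q$ is contained in $\mathcal R(E)$.

a) The Jacobian of $Y$ is symmetric on $U$.

b) If $q\ge2$ and $Y=\nabla\phi$ with $\phi$ real analytic, then finitely many distinct partial derivatives of $\phi$ satisfy a nontrivial polynomial identity with integer coefficients.

Consequently, for each $q\ge2$ there is an entire function $\phi$, strongly convex on $Q$, such that on no nonempty open set does a $C^\infty$ network have the graph of $\nabla\phi$ in its characteristic, or $\phi$ as its ground-state energy. ■

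*Proof:* Let $H=(\nabla_\xi E,\nabla_xE-Y)$ on $U\times\mathbb R^h$. Call a map *flat* at a point if its Taylor series there is zero. We first find countably many smooth submanifolds such that every zero of $H$ lies in one of them, and the restriction of $H$ to that submanifold is flat at the zero.

The argument is the one used to prove Sard's theorem [18]. Start with the whole domain. Given a submanifold, cover it by countably many charts. At a zero where the restriction of $H$ is not flat, take a nonzero partial derivative of least order of one of its components. Removing one differentiation gives a function that vanishes at the point and has nonzero gradient there. The regular zero sets of these countably many functions are submanifolds of smaller dimension. Repeat the argument on them. The process ends at dimension zero, where every zero is flat.

By Sard's theorem, almost every $x_0\in U$ is a regular value of the projections of all these submanifolds to $U$. By hypothesis, $H$ has a zero above $x_0$. A local section of the corresponding projection gives a smooth map $\xi(x)$ for which $H(x,\xi(x))$ is flat at $x_0$. By the chain rule,

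$$\nabla\big[E(x,\xi(x))\big]-Y(x)\quad\text{is flat at }x_0.\tag{17}$$

The Jacobian of $Y$ is therefore symmetric at almost every point. Continuity gives a).

For b), fix such an $x_0$ and put $X=x-x_0$. Let $\hat\phi$, $\hat\xi$, and $\hat G_r$ be the Taylor series at the relevant points, with their constant terms removed. Put $\hat u_r=\langle a_r,X\rangle+\langle b_r,\hat\xi\rangle$. From (17) and the flatness of $H(x,\xi(x))$,

$$\hat\phi=\sum_r\hat G_r(\hat u_r),\qquad \sum_r\hat G_r'(\hat u_r)\,b_r=0.\tag{18}$$

Given an integer $n$, let $\mathbb K\subset\mathbb R$ be the field generated by the entries of all $a_r,b_r$ and the first $n$ coefficients of all $\hat G_r$. Its transcendence degree over $\mathbb Q$ is at most $N(q+h+n)$.

Let $\Delta$ be a derivation of the field $\mathbb R$ that vanishes on $\mathbb K$, and let it act on series coefficient by coefficient. Then

$$\Delta\hat\phi=\sum_r(\Delta\hat G_r)(\hat u_r)+\Big\langle\sum_r\hat G_r'(\hat u_r)\,b_r,\ \Delta\hat\xi\Big\rangle.$$

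The last term vanishes by (18), and the first has no terms of degree at most $n$. Every real number transcendental over $\mathbb K$ has a nonzero image under some such derivation. Hence the coefficients of $\hat\phi$ of degrees $1,\dots,n$ are algebraic over $\mathbb K$.

There are $\binom{q+n}{q}-1$ of these coefficients. Since $q\ge2$, this exceeds $N(q+h+n)$ for large $n$. So the partial derivatives of $\phi$ at $x_0$ satisfy a nontrivial polynomial equation with integer coefficients. There are countably many such equations, and one of them must hold on a set of positive measure. By analyticity it holds on $U$. This proves b).

Finally, choose an entire function $\phi$ whose Taylor coefficients at the origin are algebraically independent over $\mathbb Q$. Each successive coefficient needs only to avoid a countable set, so $\phi$ can be taken arbitrarily close to $\Vert x\Vert^2$ in $C^2(Q)$. An identity as in b) would extend to the origin, which is impossible.

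If $\phi=\min_\xi E$ on an open set and $\xi$ is a ground state at $x$, then $E(\cdot,\xi)-\phi$ has a local minimum at $x$. Thus $(x,\nabla\phi(x))\in\mathcal R(E)$, and this case is excluded as well. ■

## V. Conclusion

The architecture of the linear programming circuit, with hidden nodes and general two-terminal resistors, represents all sufficiently smooth objectives on a cube exactly. For $q\ge2$ ports and finite $m$, a fixed wiring with $C^m$ terms serves every $C^s$ objective when $s>qm$. When $s<qm$, no wiring serves a generic one. If all operating points count and robustness is not required, every compact characteristic is realizable with finite smoothness. Infinite smoothness restores reciprocity and excludes some analytic objectives.

Three questions remain open. The first is the borderline case $s=qm$. The second is whether a representation (2) can have ground states that depend continuously on $x$. The third is whether convex $G_r$ suffice for very smooth, strongly convex objectives. A positive answer to the last would give circuits without spurious local minima.

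## Appendix I

A *word of length* $\ell$ is an integer in $[0,16^\ell)$, written with $\ell$ hexadecimal digits. A *program* is a finite list of words. Some are inputs, and each of the others is computed by an *instruction*, which is an arbitrary function of specified earlier words. The *pattern* of a program records only the number of words and which words each instruction reads. The program *accepts* if its last word is 1.

Suppose that $t=(t_{il})$ codes $(z_0,z)\in[0,1]\times Q$. Its *inputs of length* $\ell$ are the $4k(q+1)$ words whose hexadecimal digits are $\omega_1(t_{il}),\dots,\omega_\ell(t_{il})$.

*Lemma 2:* Let $q\ge2$, $s>2$, and $k\ge1$, and let $F$ satisfy (14). Put $a=\lceil k/s\rceil$. For each $\ell\ge1$ there is a program on words of length $\ell$ with the following properties.

a) Its pattern depends only on $q,p,s,k$. Each instruction reads at most $qa$ words.

b) If $z_0=F(z)$, it accepts the inputs of every code of $(z_0,z)$.

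c) If it accepts the inputs of a code of $(z_0,z)$, then $|z_0-F(z)|\le A\,16^{-k\ell}$, with $A$ independent of $\ell$. ■

*Proof:* Let $B=16^\ell$, so that a word is one digit in base $B$. Consider signed fixed-point numbers with a bounded number of base-$B$ digits. The schoolbook algorithms add, multiply, and compare them with a bounded number of operations on at most two digits. These operations produce sum digits, product digits, carries, and comparison flags. Branching is replaced by multiplication by flags. Their pattern is therefore independent of $B$. Since $qa\ge2$, they are admissible instructions.

Let $\tilde z_i$ consist of the first $4k\ell$ binary digits in the given code of $z_i$. Then $0\le z_i-\tilde z_i\le B^{-k}$. Each of the $k$ base-$B$ digits of $\tilde z_i$ is a sum of $4k$ words, each a function of one input. The program first computes these digits.

Let $c\in Q$ consist of the first $a$ base-$B$ digits of each of $\tilde z_1,\dots,\tilde z_q$. For $0\le j\le p$, the Taylor polynomial of $F_j$ at $c$, of degree $\lceil s\rceil-1$, approximates $F_j(\tilde z)$ within

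$$AB^{-as}\le AB^{-k}.$$

Its coefficients lie in $[-1,1]$. Round them to multiples of $B^{-k}$. Each rounded coefficient is described by $k+2$ words: a sign, an integer part, and $k$ fractional digits. Each of these words is a function of the $qa$ words of $c$, so a single instruction produces it.

The program evaluates the rounded polynomials exactly at $\tilde z$, takes positive parts for $j\ge1$, and adds the results. Call the outcome $\tilde F$. Since the $F_j$ are Lipschitz,

$$|\tilde F-F(z)|\le A_1B^{-k},$$

where $A_1$ is an integer depending only on $q,p,s$. The program accepts if and only if

$$|\tilde z_0-\tilde F|\le(A_1+1)B^{-k}.$$

This gives b), and it gives c) with $A=2A_1+2$. The numbers of operations and of digits are bounded independently of $\ell$ and $F$, which gives a). ■

## Appendix II

### Proof of Lemma 1

We run the programs of Lemma 2 for infinitely many word lengths at once. Since they share a pattern, corresponding words can be stored in different digit positions of the same voltage.

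*1) Parameters:* Put $e=q\lceil k/s\rceil+1$. Each instruction is a relation among at most $e$ words, and acceptance is a relation on one word. As $k\to\infty$, we have $k/(e+1)\to s/q>\mu$. Choose $k$, and then $\kappa>1$, such that

$$k\ge\mu\kappa(e+1).\tag{19}$$

In particular, $k>\mu$.

*Stage* $j\ge0$ is the program with word length $\ell_j=\lceil\kappa^j\rceil$. Choose an integer $J$ with $\kappa^J>2(e+1)$, and put $n_j=(e+1)\ell_j$. Then

$$\ell_{j+1}\le\kappa\ell_j+1,\qquad \ell_{j+J}>n_j.\tag{20}$$

*2) Storage:* Fix a residue class $\gamma$ modulo $J$. For a sequence $\mathbf w=(w^j)_{j\in\gamma}$ of words of lengths $\ell_j$, and for $1\le\nu\le e$, put

$$[\mathbf w]_\nu=\sum_{j\in\gamma}w^j\,16^{-(\nu+1)\ell_j}.$$

The word $w^j$ occupies hexadecimal positions $\nu\ell_j+1,\dots,(\nu+1)\ell_j$. We call these positions *slot* $\nu$ of stage $j$. By (20), all slots of all stages in $\gamma$ are disjoint. Moreover, for $j\in\gamma$, position $n_j+1$ belongs to none of them.

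*3) Tests:* For each class $\gamma$, each word $w$ of the pattern, and each $\nu\le e$, introduce a variable $u_{\gamma,w,\nu}$. Besides the tests $t_{il}\in\mathcal C$, impose the following for every $\gamma$.

(T1) Each $u_{\gamma,w,\nu}$ is of the form $[\mathbf w]_\nu$. If $w$ is an input, only the digits 0 and 1 are allowed.

(T2) For $2\le\nu\le e$, the sum $u_{\gamma,w,1}+u_{\gamma,w,\nu}$ is of the form $[\mathbf w]_1+[\mathbf w]_\nu$, with the same sequence in both slots.

(T3) For each instruction, and for the acceptance condition, let $w_1,\dots,w_{e'}$ be the words involved. The sum $\sum_{\nu\le e'}u_{\gamma,w_\nu,\nu}$ is of the form $\sum_{\nu\le e'}[\mathbf w_\nu]_\nu$, for sequences that satisfy this relation at every stage in $\gamma$.

(T4) If $w$ is the input associated with $t_{il}$, then $t_{il}+u_{\gamma,w,1}$ is of the form $\tau+[\mathbf w(\tau)]_1$ with $\tau\in\mathcal C$. Here $w^j(\tau)$ has the digits $\omega_1(\tau),\dots,\omega_{\ell_j}(\tau)$.

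Each condition requires a sum of at most $e$ variables to lie in a continuous image of a nonempty compact sequence space. It is therefore a test. There are finitely many tests, and their linear forms depend only on $q,p,s,\mu$. This proves a).

If $t$ codes $(F(z),z)$, every stage accepts by Lemma 2b). Storing the computed words in the variables $u$ satisfies all tests. This proves b).

*4) Error Bound:* Let $(t,u)$ have defect at most $\delta$. Replace $t$ by $\bar t$, and each auxiliary variable by a nearest point satisfying (T1). The resulting point $(\bar t,\bar u)$ has defect at most $\delta'=(e+1)\delta$. We claim that

$$\delta'<\tfrac14\,16^{-n_j}\quad\Longrightarrow\quad|z_0-F(z)|\le A\,16^{-k\ell_j}.\tag{21}$$

Assume the left-hand inequality, and let $\gamma$ be the class of $j$.

In a test (T2) or (T3) for $\gamma$, the rounded variables occupy disjoint slots, so they add without carries. Both their sum and the nearest point of the test set have digit zero in position $n_j+1$. If their first $n_j$ digits differed, their distance would be at least $\frac{15}{16}16^{-n_j}$. Hence those digits agree. By (T2), all copies of each word agree at stage $j$. By (T3), these words satisfy every instruction and the acceptance condition of that stage.

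In a test (T4), both the rounded sum and the nearest point of the test set belong to $\mathcal C+\mathcal D$. By (5), their first $n_j$ digits agree. The same is then true separately of their $\mathcal C$ and $\mathcal D$ components. Since $n_j\ge2\ell_j$, the stored inputs at stage $j$ are the inputs of $\bar t$.

Thus stage $j$ accepts the inputs of $\bar t$, and Lemma 2c) proves (21).

If $\delta=0$, then (21) applies to every $j$, and $z_0=F(z)$. If its hypothesis fails for every $j$, then $\delta$ is bounded below by a positive constant, and c) follows from $|z_0-F(z)|\le1$.

Otherwise, let $j$ be the largest index for which the hypothesis of (21) holds. By (20),

$$4\delta'\ge16^{-n_{j+1}}\ge16^{-(e+1)(\kappa\ell_j+1)}.$$

Using (21) and (19), we obtain

$$|z_0-F(z)|\le A\,16^{-k\ell_j}\le A\big(16^{-(e+1)\kappa\ell_j}\big)^\mu\le A\delta^\mu.$$

This proves c). ■
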